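# Best Constants in the $L_1$ Large Sieve When the Window is Long

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be integrable and bandlimited to $[-\pi\Omega,\pi\Omega]$, and let $\mu$ be a positive measure giving mass at most 1 to every open interval of length $\delta$. We prove that
$$\int|f|\,d\mu\le\kappa\,(\Omega+2/\delta)\,\|f\|_1,$$
provided $\delta\Omega$ exceeds an absolute constant, which we do not compute. Here $\kappa=0.5409\ldots$ is the Hörmander–Bernhardsson constant. Examples show that neither $\kappa$ nor 2 can be reduced. We also show that the reproducing kernel method of Donoho and Stark cannot give this inequality: as $\delta\Omega\to\infty$, the best kernel loses a term of exact order $\delta^{-1}\log(\delta\Omega)$.

**Key Words and Phrases.** Large Sieve. Logan's Phenomenon. Point Evaluation. Hilbert's Inequality. Reproducing Kernels. Inner Functions.

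## 1 Introduction

Suppose a bandlimited signal is corrupted by integrable noise that vanishes off an unknown set $T$. *Logan* [11] found that best $L_1$ approximation removes the noise completely if $T$ carries less than half the $L_1$ norm of every nonzero bandlimited function. *Donoho and Stark* [7] saw that this hypothesis can be checked from the density of $T$, by means of an $L_1$ relative of the large sieve.

Let $B_1(\sigma)$ be the space of entire functions of type at most $\sigma$ that are integrable on the real line. Write $L=\delta\Omega$ for the length of a window in Nyquist intervals. Let $K(L)$ be the least constant such that
$$\int|f|\,d\mu\le\frac{K(L)}{\delta}\,\Big(\sup_t\mu(t,t+\delta)\Big)\,\|f\|_1\tag{1}$$
for all $f\in B_1(\pi\Omega)$ and all positive measures $\mu$.

Inequality (33) of [7] says that $K(L)\le1+\pi L/2$. *Donoho and Logan* [6] obtained $K(L)\le(\pi L/2)/\sin(\pi L/2)$ for $L<2$. For long windows the best bounds we know are those of *Husain and Littmann* [10]. They have the form $K(L)\le c\,(L+2)$, with $c=5/4$ for $L\ge4$ and $c\to1$ as $L\to\infty$. Versions for model spaces, with larger constants, are given in [2].

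In $L_2$, Selberg's form of the large sieve gives the constant $L+1$ (see [6], [12]). This is the constant for a single point mass, computed in a slightly wider band. The $L_1$ constant for a single point mass is
$$\kappa\equiv\sup_{f\in B_1(\pi)}\frac{|f(0)|}{\|f\|_1}=0.54092\ldots,$$
computed by *Hörmander and Bernhardsson* [9]. Our main result is that the same principle governs $L_1$ when the window is long. *There are positive absolute constants $A_1,A_2,L_0$ such that*
$$\kappa(L+2)-\frac{A_1}{L}\le K(L)\le\kappa(L+2)-\frac{A_2}{L}\qquad(L\ge L_0).\tag{2}$$

In section 2 we treat periodic sets and construct the examples for the lower bound. We also show that $K(L)<0.651\,(L+2)$ for every $L$. Sections 3 and 4 prove the upper bound in (2).

Donoho and Stark close their report by proposing to optimize over reproducing kernels. The bounds of [6] and [10] also come from particular kernels. In section 5 we determine how far this program can go for long windows. *The best constant obtainable for arbitrary $\mu$ from a reproducing kernel is*
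$$\kappa\Big(L+\frac{2}{\pi^2}\log L\Big)+o(\log L).$$
So kernels cannot prove $K(L)\le\kappa L+A$ for any fixed $A$.

We avoid the logarithm by adapting the kernel to the points being sieved. Hilbert's inequality supplies a rational partition of unity attached to the points. We then show that multiplying by one of its members affects point evaluation almost exactly as widening the band would.

## 2 Periodic Sets and the Lower Bound

By rescaling we take $\delta=1$. Call a set *separated* if its points are at mutual distance at least 1. Following [7], put
$$\|g\|_{\infty,1}\equiv\sup_h\sum_k|g(k+h)|,\qquad\|g\|_*\equiv\sup\Big\{\int|g|\,d\mu:\ \mu\ge0,\ \sup_t\mu(t,t+1)\le1\Big\}.$$
Thus $K(L)$ is the supremum of $\|f\|_*/\|f\|_1$ over $B_1(\pi L)$.

A *reproducing kernel* is a Borel function $g\in L_1$ whose transform $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$ equals 1 on $[-\pi L,\pi L]$. Let $c_0(L)$ and $c_1(L)$ be the infima of $\|g\|_{\infty,1}$ and of $\|g\|_*$ over such kernels. For $L=1$ these are the two optimization problems of [7, §5.2]. The identity $f=f*g$ shows that $K(L)\le c_1(L)$, and that $c_0(L)$ serves in (1) for measures of period 1.

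**Lemma 1** *$\|g\|_*$ is the supremum of $\sum|g(x_k)|$ over finite separated sets.*

**Proof.** Counting measure on a separated set is admissible. For the converse we may assume that $\mu$ is finite and that every open unit interval has mass strictly less than 1. Let $x(y)=\inf\{x:\mu(-\infty,x]\ge y\}$ for $0<y<\mu(\mathbf R)$. Since $\mu[x(y),x(y+1)]\ge1$, we have $x(y+1)-x(y)\ge1$. Finally,
$$\int|g|\,d\mu=\int_0^1\sum_k|g(x(y+k))|\,dy.\qquad\blacksquare$$

By scaling and the Hahn–Banach theorem, for each $\sigma>0$ there is a real Borel function $s_\sigma$ with $|s_\sigma|\le1$ and
$$f(0)=\frac{\kappa\sigma}{\pi}\int f s_\sigma,\qquad f\in B_1(\sigma).\tag{3}$$
Let $S(t)=(\sin\pi t/\pi t)^2$. This function has type $2\pi$, and $\sum_kS(t+k)=1$.

**Theorem 2** *For every $L>0$,*
$$c_0(L)\le\kappa(L+2),\qquad K(L)\le c_1(L)\le(1+2/\pi^2)\,\kappa(L+2).$$

**Proof.** Put $g=\kappa(L+2)\,s_{\pi(L+2)}\,S$. Applying (3) to $e^{-i\omega t}S(t)$ shows that $g$ is a reproducing kernel, and the first bound follows. The second follows from Lemma 1 and the estimates
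$$\sum_{|x_k|<1}S(x_k)\le1,\qquad\sum_{|x_k|\ge1}S(x_k)\le\frac2{\pi^2}\tag{4}$$
for separated sets.

The first sum in (4) has at most two terms. Since $S$ is even and decreases on $[0,1]$, the sum is at most $S(x)+S(x-1)\le1$ for some $x$.

For the second sum it is enough to show that $\pi^2S(t)\le1/(k(k+1))$ whenever $t\ge k$ and $k$ is a positive integer. This is clear for $t\ge k+\frac12$. For $t=k+\frac12-v$ with $0\le v\le\frac12$, we have $\sin^2\pi t\le1-4v^2$ and
$$t^2-k(k+1)(1-4v^2)=\big((2k+1)v-\tfrac12\big)^2\ge0.\qquad\blacksquare$$

The examples are built from the following function, studied in [9] and by *Bondarenko, Ortega-Cerdà, Radchenko and Seip* [5].

**The Hörmander–Bernhardsson Function.** *There is a function $\Phi\in B_1(\pi)$ with $\|\Phi\|_1=1/\kappa$ of the form*
$$\Phi(z)=\prod_{n\ge1}(1-z^2/\tau_n^2),\qquad\tau_n>0,\quad\tau_n=n+\tfrac12+O(1/n).$$

It follows that
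$$\Phi(t)=O(t^{-2}).\tag{5}$$
Indeed, $\tau_n^2-(n+\frac12)^2$ is bounded, and $\sum_n|(n+\frac12)^2-z^2|^{-1}$ is bounded on the line $\operatorname{Im}z=1$. Comparing the product with that of $\cos(\pi z)/(1-4z^2)$, we see that $z^2\Phi(z)$ is bounded on this line. Being of exponential type, it is then bounded on the real line.

**Theorem 3** *There is an absolute constant $A_1$ such that $K(L)\ge\kappa(L+2)-A_1/L$ for $L\ge1$.*

**Proof.** Let $n$ be the even integer with $L+2\le n<L+4$, and put $P(t)=\sum_j\Phi(t+jn)$. By (5),
$$P(0)=1+O(n^{-2}),\qquad\int_0^n|P|\le1/\kappa.$$
The transform $\hat\Phi$ is continuous and so vanishes at $\pm\pi$. Hence $P$ is a trigonometric polynomial of type at most $\pi(n-2)/n$.

Take $d>(n-2)/L$, so that $d>1$, and put $f(t)=P(nt/d)S(\epsilon t)$. For small $\epsilon$ we have $f\in B_1(\pi L)$. By Poisson summation, $\sum_jS(\epsilon(t+jd))$ is then independent of $t$. Therefore
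$$K(L)\ge\frac{\sum_j|f(jd)|}{\|f\|_1}=\frac nd\,\frac{|P(0)|}{\int_0^n|P|}\ge\frac{\kappa n}{d}\,\big(1-O(n^{-2})\big).$$
As $d$ decreases to $(n-2)/L$, the ratio $n/d$ tends to $L+2L/(n-2)\ge L+2-4/L$. $\blacksquare$

Replacing the points $jd$ by very short intervals shows that the same lower bound applies when $\mu$ is required to be Lebesgue measure on a set.

The two devices of this section, multiplication by $S$ and periodization, are not new. *Gorbachev* [8] used them to compare $\kappa$ with the Nikolskii constants of trigonometric polynomials.

## 3 Aperiodic Sets

We now remove the factor $1+2/\pi^2$ from the bound on $K(L)$.

**Theorem 4** *There are positive absolute constants $A_2,L_0$ such that $K(L)\le\kappa(L+2)-A_2/L$ for $L\ge L_0$.*

For irregular points the translates of $S$ no longer add up to 1. We build a substitute from a result of *Montgomery and Vaughan* [13].

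**Hilbert's Inequality.** *If $x_1,\dots,x_n$ are separated, the skew-symmetric matrix with entries $Q_{jk}=(x_j-x_k)^{-1}$ for $j\ne k$ and $Q_{jj}=0$ has norm at most $\pi$.*

Hardy spaces, inner functions and Blaschke products will refer to the upper half plane. We use the Plancherel–Pólya inequality (see [4])
$$\int|f(t+iy)|\,dt\le e^{\sigma|y|}\|f\|_1,\qquad f\in B_1(\sigma),\tag{6}$$
which shows in particular that $e^{i\sigma z}f\in H^1$.

**Lemma 5** *Let $x_1,\dots,x_n$ be separated and let $\pi<\lambda\le4$. There are a finite Blaschke product $B$ and rational functions $w_0,\dots,w_n$, nonnegative on the real line and with sum 1, having the following properties.*

*(a) For $1\le j\le n$ we have $w_j(x_j)=1$, $Bw_j\in H^\infty$ and $|B'(x_j)|=2\lambda$.*

*(b) The zeros of $B$ have imaginary part at least $1/16$.*

*(c) For $1\le j\le n$ there are positive numbers $p_{jk}$ $(0\le k\le n,\ k\ne j)$, whose sum $p_j$ lies in $[3,40]$, such that*
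$$\tfrac14\,p_{jk}(t-x_j)^2\le\frac{w_k(t)}{w_j(t)}\le4\,p_{jk}(t-x_j)^2\qquad(|t-x_j|\le\tfrac12).$$

**Proof.** By Hilbert's inequality, the Hermitian matrix $R=\lambda I-iQ$ is positive definite with norm less than 8. Let $u$ solve $iRu=-(1,\dots,1)^T$, that is,
$$1+\sum_{k\ne j}\frac{u_k}{x_j-x_k}=-i\lambda u_j.$$
Put $D(z)=1+\sum_ku_k/(z-x_k)$ and $D^*(z)=\overline{D(\bar z)}$. With $\zeta=z-x_j$,
$$D(z)=\frac{u_j}{\zeta}-i\lambda u_j-\zeta\sum_{k\ne j}\frac{u_k}{(x_j-x_k)^2}+O(\zeta^2).\tag{7}$$
The coefficient of $1/\zeta$ in $DD^*$ vanishes, so
$$DD^*=1+\sum_k\frac{|u_k|^2}{(z-x_k)^2}.\tag{8}$$
Comparing constant terms at $x_j$ gives
$$1+\sum_{k\ne j}\frac{|u_k|^2}{(x_j-x_k)^2}=\lambda^2|u_j|^2-2\operatorname{Re}\sum_{k\ne j}\frac{\bar u_ju_k}{(x_j-x_k)^2}.\tag{9}$$
In particular $u_j\ne0$.

Suppose $D(z)=0$. Put $v_k=u_k/(z-x_k)$ and $X=\operatorname{diag}(x_k)$. Then $\sum v_k=-1$, and hence
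$$\langle iR(z-X)v,v\rangle=1.$$
The matrix $QX-XQ$ has zero diagonal and all other entries $-1$. Therefore $2\operatorname{Re}\langle iRXv,v\rangle=\|v\|^2-1$. Taking real parts in the last display gives
$$-\operatorname{Im}z\,\langle Rv,v\rangle=\tfrac12(1+\|v\|^2),$$
so $\operatorname{Im}z\le-1/16$.

Thus $B=D^*/D$ is a Blaschke product satisfying (b), and (7) gives $|B'(x_j)|=2\lambda$. Define
$$w_0=\frac1{DD^*},\qquad w_k=\frac{|u_k|^2}{(z-x_k)^2DD^*}.$$
By (8) these have sum 1, and $w_k(x_k)=1$. Also $Bw_k=|u_k|^2(z-x_k)^{-2}D^{-2}\in H^\infty$. This proves (a).

The two-sided inequality in (c) holds with
$$p_{j0}=|u_j|^{-2},\qquad p_{jk}=|u_k/u_j|^2(x_j-x_k)^{-2}.$$
Since $\sum_{k\ne j}(x_j-x_k)^{-2}\le\pi^2/3$, (9) and the Cauchy–Schwarz inequality give $|p_j-\lambda^2|\le2\pi\sqrt{p_j/3}$. This forces $3\le p_j\le40$. $\blacksquare$

The $w_k$ are inverse-square weights of the kind introduced by *Shepard* [16]. Identity (9) is an inhomogeneous form of the eigenvector identity used in [13].

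The next lemma extends (3) to products such as $fw_k$. It is proved in section 4.

**Lemma 6** *There are absolute constants $A,\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$ and let $x$ be real. Let $B$ be a nonconstant finite Blaschke product whose zeros are at distance at least $1/16$ from $x$. Put*
$$\beta=|B'(x)|,\qquad M=\frac{\sigma+\beta}{\pi}\Big(\kappa+\frac{A\beta}{(\sigma+\beta)^3}\Big).$$
*Then there is a real Borel function $s$ with $|s|\le1$ such that $F(x)=M\int Fs$ whenever $F$ is real on the line, analytic near $x$, and $e^{i\sigma z}BF\in H^1$.*

**Proof of Theorem 4.** Put $\sigma=\pi L$, and assume throughout that $\sigma$ exceeds a suitable absolute constant. By Lemma 1 we must bound $\sum|f(x_k)|$ for $f\in B_1(\sigma)$ and a finite separated set. We may take $f$ real on the line, because $|\zeta|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\theta}\zeta)|\,d\theta$.

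Apply Lemma 5 with $\lambda=\pi+\sigma^{-2}$, and then Lemma 6 at each $x_k$. We obtain functions $s_k$ and a common constant
$$M=\kappa(L+2)\big(1+O(\sigma^{-3})\big)\le\sigma/5.\tag{10}$$
Choose $a_k=\pm s_k$ according to the sign of $f(x_k)$, put $a_0=0$, and let $h=\sum_{k=0}^nw_ka_k$. Lemma 6 applies to $F=fw_k$, so
$$\sum_k|f(x_k)|=M\int fh,\qquad|h|\le1.\tag{11}$$
This already gives $K(L)\le M$. We gain a little more by showing that the $a_k$ disagree near each $x_j$.

Fix $j\ge1$ and let $q(t)=S(\sigma(t-x_j)/2\pi)$. Then $q\in B_1(\sigma)$, and $q(t)\le\min(1,4\sigma^{-2}(t-x_j)^{-2})$. By Lemma 6, $M|\int qa_j|=1$, while $M|\int qa_k|\le4\sigma^{-2}$ for $k\ne j$. Hence
$$\int q\,|a_j-a_k|\ge4/\sigma.$$
The integral of $q$ outside $I_j=\{t:\frac14\le\sigma|t-x_j|\le16\}$ is at most $1/\sigma$. Therefore $\int_{I_j}|a_j-a_k|\ge2/\sigma$.

The average
$$d_j=p_j^{-1}\sum_{k\ne j}p_{jk}|a_j-a_k|$$
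takes values in $[0,2]$ and has integral at least $2/\sigma$ over $I_j$. Since $|I_j|\le32/\sigma$, the set $E_j=\{t\in I_j:d_j(t)\ge1/32\}$ has measure at least $1/(2\sigma)$.

On $I_j$, Lemma 5(c) gives $w_j\ge\frac12$ and $w_k\ge p_{jk}/(128\sigma^2)$. For either choice of sign it follows that
$$1\pm h\ge\sum_{k\ne j}w_k\big[(1\pm a_k)+(1\pm a_j)\big]\ge\sum_{k\ne j}w_k|a_j-a_k|.$$
So $1-|h|\ge c\sigma^{-2}$ on the disjoint union $E=\bigcup E_j$, with $c=3/4096$. By (11),
$$\sum_k|f(x_k)|\le M\Big(\|f\|_1-c\sigma^{-2}\int_E|f|\Big).\tag{12}$$

It remains to bound $\int_E|f|$ from below. For each $\epsilon>0$ there is a constant $C_\epsilon$ such that
$$|G(0)|\le C_\epsilon\int_{E'}|G|+\epsilon\max_{|z|\le17}|G|\tag{13}$$
for all entire $G$ and all $E'\subset[-16,16]$ of measure at least $\frac12$. Otherwise, normalizing the maximum to be 1 and applying Montel's theorem, we would get an analytic limit with $|G(0)|\ge\epsilon$ for which $\int_{E'}|G|$ can be arbitrarily small. That is impossible, since its zeros are isolated.

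By (6) and the sub-mean value property on discs of radius $1/\sigma$,
$$\sum_j\max_{|z-x_j|\le17/\sigma}|f(z)|\le C\sigma\|f\|_1$$
with $C$ absolute. Apply (13) to $f(x_j+z/\sigma)$ with $\epsilon=1/(20C)$, and sum over $j$:
$$\sum_j|f(x_j)|\le C_\epsilon\,\sigma\int_E|f|+\frac{\sigma}{20}\|f\|_1.$$
If the left side is at most $\sigma\|f\|_1/10$, the desired bound holds because $\pi/10<\kappa$. Otherwise $\int_E|f|\ge\|f\|_1/(20C_\epsilon)$. The relative gain of order $\sigma^{-2}$ in (12) then outweighs the relative error of order $\sigma^{-3}$ in (10), and the theorem follows. $\blacksquare$

Combining Theorems 2 and 4 with Logan's criterion gives the following.

**Corollary 7** *Suppose a signal in $B_1(\pi\Omega)$ is corrupted by integrable noise supported on a set $T$ with*
$$(\Omega+2/\delta)\,\sup_t|T\cap(t,t+\delta)|\le l.$$
*Best $L_1$ approximation from $B_1(\pi\Omega)$ recovers the signal exactly if $l=3/4$. If $\delta\Omega\ge L_0$, it does so with $l=1/(2\kappa)=0.924\ldots$*

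Our sharpness statements concern inequality (1). We do not claim that these values of $l$ are optimal for recovery.

## 4 Stability of Point Evaluation

Let $\Theta$ be an inner function that is analytic at 0, with $\Theta(0)=1$. Put $\psi(z)=(\Theta(z)-1)/z$ and
$$\nu(\Theta)\equiv\inf\{\|\operatorname{Im}\phi\|_\infty:\ \phi\in\psi+\Theta H^\infty\}.$$
Suppose $F$ is real on the line, analytic near 0, and $\Theta F\in H^1$. Functions in $H^1$ have integral zero, so each $\phi$ in this coset satisfies
$$\int F\operatorname{Im}\phi=\operatorname{Im}\ \mathrm{p.v.}\!\int\frac{\Theta(t)F(t)}{t}\,dt=\pi F(0).\tag{14}$$
Thus $\nu(\Theta)$ controls point evaluation.

*Bergman* [3] studies point evaluation in spaces of this kind. What we need is that $\nu(\Theta)$ cannot much exceed $\kappa$ when $\Theta$ is close to $e^{iz}$ on a fixed disc, whatever $\Theta$ does elsewhere. The proof uses the exponential substitution from the $L$-problem of moments of *Akhiezer and Krein* [1]. It also uses, in quantitative form, Livšic's principle that an operator with rank-one imaginary part is determined by its characteristic function.

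**Lemma 8** *Let $\Theta$ be inner and analytic in a neighborhood of the closed unit disc, with $\Theta(0)=1$. If $|\Theta(z)-e^{iz}|\le\epsilon\le1$ for $|z|\le1$, then $\nu(\Theta)\le\kappa+O(\epsilon)$, with an absolute implied constant.*

**Proof.** We first show that $\nu(e^{iz})\le\kappa$. For $\eta>0$, (3) shows that
$$\pi^{-1}\kappa(1+\eta)\,s_{1+\eta}(t)\,S(\eta t/2\pi)$$
has transform 1 on $[-1,1]$. Convolve it with a de la Vallée Poussin kernel that has $L_1$ norm at most $1+\eta$ and transform 1 on $[-1,1]$. Call the result $g$. Then $\hat g$ has compact support, and
$$\phi(z)=i\int_0^\infty\hat g(\omega)e^{i\omega z}\,d\omega$$
belongs to $(e^{iz}-1)/z+e^{iz}H^\infty$. On the line, $|\operatorname{Im}\phi|=\pi|g|\le\kappa(1+\eta)^2$. Now let $\eta\to0$.

*An operator criterion.* Let $\mathcal M=H^2\ominus\Theta H^2$, with inner product $\frac1{2\pi}\int G_1\bar G_2$. Write $[\phi]$ for the compression to $\mathcal M$ of multiplication by $\phi\in H^\infty$. The map $\phi\mapsto[\phi]$ is multiplicative, and *Sarason's theorem* [15] says that
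$$\|[\phi]\|=\operatorname{dist}(\phi,\Theta H^\infty).$$
Put $Z=[\psi]$ and $\nu=\nu(\Theta)$. The hypothesis and the maximum principle give $\|\psi\|_\infty\le5$, so $\|Z\|\le5$ and $\nu\le5$.

Let $b\ge0$. If $\phi\in\psi+\Theta H^\infty$ and $b\|\operatorname{Im}\phi\|_\infty<\pi/2$, then for $G\in\mathcal M$,
$$\operatorname{Re}\langle e^{bZ}G,G\rangle=\frac1{2\pi}\int\operatorname{Re}(e^{b\phi})|G|^2\ge\cos(b\|\operatorname{Im}\phi\|_\infty)\,\|e^{b\phi/2}G\|^2.$$
Moreover $\|e^{b\phi/2}G\|\ge\|e^{bZ/2}G\|\ge e^{-5b/2}\|G\|$. Optimizing over $\phi$ and using continuity in $b$, we get
$$\operatorname{Re}\langle e^{bZ}G,G\rangle\ge e^{-5b}\cos(b\nu)\,\|G\|^2\qquad(b\nu\le\pi/2).\tag{15}$$

We claim that $e^{bZ}+e^{bZ^*}$ is not invertible when $b\nu=\pi/2$. If it were, it would be strictly positive by (15). The operator $(e^{bZ}-I)(e^{bZ}+I)^{-1}$ would then have norm less than 1. Choose $\phi$ in the coset with $b\|\operatorname{Im}\phi\|_\infty<\pi$, so that this operator is $[\tanh(b\phi/2)]$. Sarason's theorem gives
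$$\phi_1\in\tanh(b\phi/2)+\Theta H^\infty,\qquad\|\phi_1\|_\infty<1.$$
Both $\phi_1$ and $\tanh(b\phi/2)$ take values in a compact subset of the plane slit along $(-\infty,-1]$ and $[1,\infty)$. There the difference quotient of $\operatorname{artanh}$ is analytic and bounded. Hence $(2/b)\operatorname{artanh}\phi_1\in\phi+\Theta H^\infty$. But its imaginary part has supremum norm less than $\pi/(2b)=\nu$, a contradiction.

*Dependence on $\Theta$.* A function $G\in H^2$ lies in $\mathcal M$ exactly when $\bar\Theta G\in\overline{H^2}$. Such functions are analytic at 0, and $-i\psi$ is the reproducing kernel of $\mathcal M$ at 0 (see [14]). In particular $\|\psi\|^2=|\psi(0)|\le5$. The decompositions
$$\psi G=\frac{\Theta G(0)-G}{t}+\Theta\,\frac{G-G(0)}{t},\qquad\bar\psi G=\frac{G(0)-G}{t}+\frac{\bar\Theta G-G(0)}{t}$$
show that $ZG=(\Theta G(0)-G)/z$ and $Z^*G=(G(0)-G)/z$. Therefore
$$(Z-Z^*)G=i\langle G,\psi\rangle\psi.\tag{16}$$

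For real $r,r'$ define
$$\Gamma(r,r')=\langle e^{rZ^*}\psi,e^{r'Z^*}\psi\rangle,\qquad m(r)=\Gamma(r,0).$$
If $\Theta(z)=\sum\theta_nz^n$, the formula for $Z^*$ gives
$$m(r)=-i\sum_{n\ge0}\theta_{n+1}\frac{(-r)^n}{n!}.$$
By (16), $(\partial_{r'}-\partial_r)\Gamma=i\,m(r)\overline{m(r')}$, whence
$$\Gamma(r,r')=m(r+r')+i\int_0^{r'}m(r+r'-\xi)\,\overline{m(\xi)}\,d\xi.$$
Use a subscript 0 for the objects attached to $e^{iz}$. By Cauchy's estimate, the Taylor coefficients of $\Theta$ and $e^{iz}$ differ by at most $\epsilon$. Thus
$$\Gamma(r,r')-\Gamma_0(r,r')=O(\epsilon)\qquad(|r|,|r'|\le3).\tag{17}$$

*Transfer of a null vector.* We may suppose that $\nu>\kappa$. Put $b=\pi/(2\nu)$, which is less than 3. Differentiating $e^{-rZ^*}e^{rZ}$ gives
$$e^{-bZ^*}(e^{bZ}+e^{bZ^*})=2I+\int_0^be^{-rZ^*}(Z-Z^*)e^{rZ}\,dr.$$
The integral is compact by (16), and the left side is not invertible. So there is a unit vector $G$ with $(e^{bZ}+e^{bZ^*})G=0$. It satisfies
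$$G=\int_0^by(r)\,e^{-rZ^*}\psi\,dr,\qquad y(r)=-\tfrac i2\langle e^{rZ}G,\psi\rangle=O(1).$$
With the same $y$, put $G_0=\int_0^by(r)\,e^{-rZ_0^*}\psi_0\,dr\in\mathcal M_0$.

The numbers $\|G\|^2$ and $\langle e^{bZ^*}G,G\rangle$ are the integrals of $y(r)\overline{y(r')}$ against $\Gamma(-r,-r')$ and $\Gamma(b-r,-r')$. The same holds for $G_0$ with $\Gamma_0$. By (17),
$$\|G_0\|^2=1+O(\epsilon),\qquad\operatorname{Re}\langle e^{bZ_0}G_0,G_0\rangle=O(\epsilon).$$
Now apply (15) to $e^{iz}$, for which $b\nu_0\le b\kappa<\pi/2$. We find that $\cos(b\kappa)=O(\epsilon)$. Since $\cos(b\kappa)\ge1-\kappa/\nu$ and $\nu\le5$, the lemma follows. $\blacksquare$

**Proof of Lemma 6.** Take $x=0$ and $B(0)=1$, and put $\sigma'=\sigma+\beta$. If the zeros of $B$ are $z_j$, then
$$\frac{B'(z)}{B(z)}=\sum_j\frac{2i\operatorname{Im}z_j}{(z-z_j)(z-\bar z_j)}.$$
This equals $i\beta$ at 0 and has modulus at most $4\beta$ for $|z|\le1/32$. For large $\sigma$, the inner function $\Theta(z)=e^{i\sigma z/\sigma'}B(z/\sigma')$ therefore satisfies
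$$\Theta(z)=\exp\big(iz+i\alpha z^2+O(\beta/\sigma'^3)\big)\qquad(|z|\le2),$$
where $\alpha$ is real and $\alpha=O(\beta/\sigma'^2)$.

The automorphism $\gamma(z)=z/(1+\alpha z)$ of the half plane removes the quadratic term. Indeed, $\alpha^2=O(\beta/\sigma'^3)$, so $\Theta\circ\gamma=e^{iz}+O(\beta/\sigma'^3)$ on the unit disc. Lemma 8 gives
$$\phi_1\in\frac{\Theta\circ\gamma-1}{z}+(\Theta\circ\gamma)H^\infty,\qquad\|\operatorname{Im}\phi_1\|_\infty\le\kappa+\frac{A\beta}{\sigma'^3}.$$
Since $1/\gamma^{-1}(z)=1/z-\alpha$, the function $\phi=\phi_1\circ\gamma^{-1}-\alpha$ belongs to $\psi+\Theta H^\infty$. Its imaginary part obeys the same bound. Apply (14) to $F(z/\sigma')$, and take
$$s(t)=\frac{\sigma'}{\pi M}\operatorname{Im}\phi(\sigma't).\qquad\blacksquare$$

## 5 The Two Optimization Problems

At $L=1$ the periodic and aperiodic problems have the same value. The kernel of [6] gives $c_0(1)\le c_1(1)\le\pi/2$, and testing on $\cos\pi t$ gives $c_0(1)\ge\pi/2$. For long windows they differ. Theorem 2 gives $c_0(L)\le\kappa(L+2)$, whereas $c_1(L)$ contains a logarithm.

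**Theorem 9** *As $L\to\infty$,*
$$c_1(L)=\kappa L+\Big(\frac{2\kappa}{\pi^2}+o(1)\Big)\log L.$$

**Proof.** Fix a small $\eta>0$. Implied constants in this proof may depend on $\eta$.

*Lower bound.* If $F\in B_1(\pi L)$ is even and $F(0)=1$, every reproducing kernel $g$ satisfies
$$1=\int gF\le\|g\|_*\,\sup_t\int_t^{t+1}|F|.\tag{18}$$
We construct such an $F$ with an unusually narrow central peak. The price is a large tail, which we place out of reach of the windows containing the peak.

Let $V$ be smooth, even and nonincreasing on $[0,\infty)$, with $V=1$ on $[0,1+\eta]$ and $V=0$ on $[1+2\eta,\infty)$. Put
$$\chi(t)=\frac1{\pi^2}\,\mathrm{p.v.}\!\int\frac{V(x)}{t-x}\,dx.$$
Then $\chi$ is odd and smooth, its derivatives are bounded, $\chi(t)=O(1/|t|)$, and $\chi'(t)=O(t^{-2})$. Also
$$\chi'(0)=\frac2{\pi^2}\int_0^\infty\frac{-V'(x)}{x}\,dx\ge\frac{2}{\pi^2(1+2\eta)}.\tag{19}$$
Integration by parts and inversion of the Hilbert transform give
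$$\int\log|1-t/x|\,\chi'(x)\,dx=1-V(t).\tag{20}$$

Let $\Lambda=(1-\eta)\log L$ and $N(t)=Lt+\Lambda\chi(t)$. For large $L$ we have $L/2\le N'\le2L$. Define $t_n$ by $N(t_n)=\tau_n$, and put
$$F(z)=\prod_{n\ge1}(1-z^2/t_n^2).$$
Since $t_n\sim n/L$, this function has type $\pi L$. We claim that
$$|F(t)|=|\Phi(N(t))|\,\exp\Big(\Lambda(1-V(t))+O\big(\tfrac\Lambda L\min(1,|t|)\big)\Big).\tag{21}$$

To see this, put
$$\Delta(x,t)=\frac{\chi(x)-\chi(t)}{x-t},\qquad\ell(x,t)=\log(L+\Lambda\Delta(x,t)).$$
Away from the zeros, $\log|F(t)/\Phi(N(t))|$ is the symmetric sum over $x=\pm t_n$ of
$$\Psi_t(x)=\log\Big|1-\frac tx\Big|-\log\Big|1-\frac{N(t)}{N(x)}\Big|=\ell(x,0)-\ell(x,t).$$
The function $\Delta$ and its derivatives are bounded, and
$$\Delta_x=\frac{\chi'(x)-\Delta}{x-t},\qquad\Delta_{xt}=\frac{\chi'(x)+\chi'(t)-2\Delta}{(x-t)^2}.$$
Hence $\int(|\ell_x|+|\ell_{xt}|)\,dx=O(\Lambda/L)$, uniformly in $t$. So $\Psi_t$, which vanishes at infinity, has total variation $O(\frac\Lambda L\min(1,|t|))$.

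The signed counting function of the points $\pm t_n$ is $N(x)+O(1)$. The sum therefore differs from the symmetric integral $\int\Psi_t\,dN$ by at most a constant times this variation. The symmetric integral of $\log|1-a/x|\,dx$ is zero for every real $a$. By (20), then, $\int\Psi_t\,dN=\Lambda(1-V(t))$, and (21) follows. In particular $F\in L_1$.

A unit window that meets $[-\eta,\eta]$ lies where $V=1$. Substitute $x=N(t)$ in (21), and use (5) together with $N'(t)=N'(0)(1+O(\Lambda|t|/L))$. The integral of $|F|$ over such a window is at most
$$\frac1{N'(0)}\int_{|x|\le4L}|\Phi(x)|\Big(1+O\Big(\frac{\Lambda|x|}{L^2}\Big)\Big)dx\le\frac{1+O(L^{-2}\log^2L)}{\kappa N'(0)}.$$
On every other window, $|F|=O(e^\Lambda L^{-2})=o(1/L)$. By (18) and (19),
$$c_1(L)\ge\kappa L+\frac{2\kappa}{\pi^2}\,\frac{1-\eta}{1+2\eta}\,\log L-o(1).\tag{22}$$

*Upper bound.* Put $y=\eta^2$, $d=2y(\pi-2\eta)/\log L$ and $J=\lceil(1+\eta)/d\rceil$. Define
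$$w(t)=\prod_{|j|\le J}\frac{(1-jdt)^2}{(1-jdt)^2+y^2t^2},\qquad B(t)=\prod_{|j|\le J}\frac{1-jdt+iyt}{1-jdt-iyt}.$$
Then $0\le w\le1=w(0)$ and $Bw\in H^\infty$. For large $L$, the zeros of the Blaschke product $B$ have modulus at least $1/3$. Its derivative at 0 has modulus
$$\beta=2y(2J+1)=\frac{2(1+\eta)}{\pi-2\eta}\log L+O(1).$$

If $|t|\ge1$ and $L$ is large, then
$$\log\frac1{w(t)}=\sum_{|j|\le J}\log\Big(1+\frac{y^2}{(1/t-jd)^2}\Big)\ge\frac2d\int_d^\eta\log\Big(1+\frac{y^2}{x^2}\Big)dx\ge\log L.$$
In the last step we used that the integral over $(0,\infty)$ is $\pi y$, that the part beyond $\eta$ is at most $\eta y$, and that $d\to0$. By (4), $\|wS\|_*\le1+1/L$.

Take $M$ and $s$ from Lemma 6, with $x=0$ and $\sigma=\pi(L+2)$. Applying that lemma to $wS\cos\omega t$ and $wS\sin\omega t$ for $|\omega|\le\pi L$ shows that $MswS$ is a reproducing kernel. Hence
$$c_1(L)\le M(1+1/L)=\kappa L+\frac{2\kappa(1+\eta)}{\pi(\pi-2\eta)}\log L+O(1).\tag{23}$$
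Since $\eta$ is arbitrary, (22) and (23) prove the theorem. $\blacksquare$

## 6 Improvements

We expect that $K(L)\le\kappa(L+2)$ for every $L$, but we have not proved this for $1<L<L_0$. The value of $L_0$ implicit in section 3 is very large.

There are two pieces of evidence for the general statement. For $L\le1$ it follows from [6], since convexity gives
$$\frac{\pi L/2}{\sin(\pi L/2)}\le1+\Big(\frac\pi2-1\Big)L<\kappa(L+2).$$
For measures whose period is the window length, it holds for every $L$ by Theorem 2.

It would also be interesting to know whether $L\,(\kappa(L+2)-K(L))$ has a limit as $L\to\infty$. By (2), it eventually stays between two positive constants.
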